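# Small Semidefinite Blocks for Deterministic Phase Retrieval via PhaseLift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the positivity constraint in PhaseLift is needed to recover every signal in $\mathbb C^n$. For Kech's frame of $5n-6$ vectors, positivity of the $3\times3$ principal submatrices suffices, and so does an explicit second-order cone program. With only the $2\times2$ principal submatrices, every measurement needs $\Omega(n^2/\log n)$ outcomes, although $O(n^2/\log\log n)$ outcomes are enough. For positive matrices of rank $r$, the smallest size of matrix inequalities that permits any compression is exactly $r+1$.

## I. Introduction and Main Result

PhaseLift [1, 2] recovers a signal $x\in\mathbb C^n$ from intensities $|\langle v,x\rangle|^2$ by treating them as linear data about $xx^*$ and searching for a positive semidefinite matrix that fits them.

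It succeeds with $O(n)$ Gaussian vectors [3]. Building on [4, 5], Kech [6] gave an explicit frame of $5n-6$ vectors for which it recovers every signal. These results impose positivity on the whole $n\times n$ matrix.

A standard way to weaken such a constraint is to impose it on small principal submatrices only. The $2\times2$ submatrices give a second-order cone program, dual to the scaled diagonal dominance of [7]. Small blocks approximate the positive cone poorly [8, 9], and they cannot describe it exactly even with auxiliary variables [10, 11]. However, these obstructions do not decide whether a well-chosen measurement can make up for the loss.

The recovery results we know in this direction need something extra. PhaseMax [12] is a second-order cone program, but it requires an anchor vector correlated with the signal. The relaxation by $2\times2$ submatrices recovers voltages in power networks under conditions on their phases [13]. The Schur complement arguments of [14] use small submatrices, but exclude a set of matrices.

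We ask which small blocks recover *every* signal, and from how many measurements. Kech's frame consists of the standard basis $e_0,\dots,e_{n-1}$ and the vectors $v(t_k),\overline{v(t_k)}$, where
$$v(t):=\big(t^je^{ij\pi/2n}\big)_{j=0}^{n-1}$$
and $t_1,\dots,t_{2n-3}$ are distinct nonzero reals. Consider the conditions
$$\begin{pmatrix}Y_{bb}&Y_{bc}\\ Y_{cb}&Y_{cc}\end{pmatrix}\ge0,\qquad
\begin{pmatrix}Y_{aa}&Y_{ab}+\omega Y_{ac}\\ \overline{Y_{ab}+\omega Y_{ac}}&Y_{bb}+Y_{cc}+2\operatorname{Re}(\omega Y_{bc})\end{pmatrix}\ge0, \tag{1}$$
the first for all $b<c$, the second for all $a<b<c$ and $\omega^3=1$. These are fewer than $n^3/2$ second-order cone constraints.

**Theorem I.1.** *Let $n\ge3$.*

1. *PhaseLift with Kech's frame recovers every $x\in\mathbb C^n$ if $Y\ge0$ is replaced by (1). In particular, the $3\times3$ principal submatrices suffice.*
2. *If positivity is imposed only on the $2\times2$ principal submatrices, the least number $m(n)$ of real linear measurements that recovers every signal satisfies*
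$$\frac{n(n-1)}{4\log_2n+6}\le m(n)\le O\Big(\frac{n^2}{\log\log n}\Big).$$

Precise statements are given in Section III. Three points deserve comment.

1. The constraints (1) do not depend on the signal or the data. We know of no earlier second-order cone relaxation of PhaseLift that recovers all signals from $O(n)$ intensities.
2. The lower bound holds for every linear measurement, however ill-conditioned. Going from $3\times3$ to $2\times2$ principal submatrices thus raises the count from linear to nearly quadratic.
3. The upper bound shows that the lower bound cannot be improved to order $n^2$. We do not close the gap between $\log n$ and $\log\log n$.

For positive matrices of rank at most $r$, we show that the $4r(n-r)+n-2r$ outcomes of [6] allow recovery with at most $2rn^3$ explicit blocks of size $r+1$. Blocks of size $r$ require all $n^2$ outcomes. Section IV shows that, for stable recovery from principal submatrices, the threshold size is $r+2$.

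## II. Preliminaries

We follow the notation of [6]. Indices start at $0$, and $1\le r<n/2$. The Hermitian $n\times n$ matrices form the space $H(n)$, with Frobenius norm $\|\cdot\|_2$. The positive semidefinite ones form $\mathcal S^n$, and those of rank at most $r$ form $\mathcal S^n_r$. An *$m$-measurement* is a linear map $M:H(n)\to\mathbb R^m$. We write $\mathbb C^A$ for the vectors supported in $A$. The $k$-th antidiagonal consists of the positions $(j,l)$ with $j+l=k$.

A *relaxation* is a convex set $\mathcal K$ with $\mathcal S^n\subseteq\mathcal K\subseteq H(n)$. One example is the cone $\mathcal S^{n,q}$ of matrices whose $q\times q$ principal submatrices are positive semidefinite. More generally, a family $\mathcal U$ of subspaces of $\mathbb C^n$ defines
$$\mathcal K(\mathcal U):=\{Y\in H(n): v^*Yv\ge0\text{ for all }v\in U,\ U\in\mathcal U\}.$$
Each $U$ contributes one linear matrix inequality of size $\dim U$.

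We say that $M$ *recovers $X$ on $\mathcal K$* if $X$ is the unique minimizer of
$$\text{minimize }\operatorname{tr}(Y)\quad\text{subject to } Y\in\mathcal K,\ M(Y)=M(X). \tag{2}$$

**Definition II.1.** ($r$-complete on $\mathcal K$.) A measurement $M$ is *$r$-complete on $\mathcal K$* if $M(X)\ne M(Y)$ whenever $X\in\mathcal S^n_r$, $Y\in\mathcal K$ and $X\neq Y$.

This property implies that every $X\in\mathcal S^n_r$ is recovered. For $\mathcal K=\mathcal S^n$ it is the $r$-completeness of [6].

**Definition II.2.** (Antidiagonal of order $r$.) A measurement $M$ is *antidiagonal of order $r$* if every $Z\in\operatorname{Ker}(M)$ has zero diagonal, and every nonzero antidiagonal of $Z$ has at least $r+1$ nonzero entries above the diagonal.

The next fact is contained in the proofs of [6].

**Proposition II.1.** *Kech's frame is antidiagonal of order $1$. The measurement with $4r(n-r)+n-2r$ outcomes of [6, Theorem III.3], taken with positive nodes, is antidiagonal of order $r$.*

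*Proof.* Both measurements determine the diagonal. Let $Z$ be in the kernel.

For the frame, $v(t)^*Zv(t)$ is a combination of $t,\dots,t^{2n-3}$ with $2n-3$ nonzero roots, so it vanishes identically. The same holds for $\overline{v(t)}$. Hence on each antidiagonal
$$\sum_{j<l}\cos\tfrac{(l-j)\pi}{2n}\operatorname{Re}Z_{jl}=\sum_{j<l}\sin\tfrac{(l-j)\pi}{2n}\operatorname{Im}Z_{jl}=0.$$
All coefficients are nonzero, which excludes a single nonzero entry.

The second measurement either determines an antidiagonal entirely or forces $\sum_{j<l}t^jZ_{jl}=0$ on it for $r$ distinct $t>0$. By Descartes' rule of signs, applied to the real and imaginary parts, a nonzero solution has more than $r$ terms. ∎

## III. Reconstruction from Small Blocks

We begin with the constraints of size $r+1$. Put
$$g_j(b,t):=\frac{d^j}{dt^j}\sum_{a<b}t^ae_a .$$
Let $\mathcal U_r$ consist of the subspaces
$$\operatorname{Span}(g_0,\dots,g_{r-2},e_b,e_c),\qquad \operatorname{Span}(g_0,\dots,g_{r-1},e_b+\omega e_c), \tag{3}$$
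where $g_j=g_j(b,t)$, $b<c$, $t\in\{0,\dots,rn\}$ and $\omega^3=1$. There are at most $2rn^3$ of them, each of dimension at most $r+1$.

**Theorem III.1.** *Every antidiagonal measurement of order $r$ is $r$-complete on $\mathcal K(\mathcal U_r)$. For $r=1$ it is also $1$-complete on the cone defined by (1).*

Together with Proposition II.1 this gives the first part of Theorem I.1.

**Corollary III.2.** (Phase retrieval by second-order cone programming.) *If $M$ is given by Kech's frame and $\mathcal K$ by (1), then for every $X=xx^*$ the only feasible point of (2) is $X$.*

The block size cannot be lowered, even with auxiliary variables and any finite number of blocks.

**Theorem III.3.** *Let*
$$\mathcal K=\{Y:\ \exists u\in\mathbb R^d\text{ with }A_s(Y,u)\ge0,\ s=1,\dots,N\}$$
*be a relaxation, where the $A_s$ are affine maps into Hermitian matrices of size at most $r$. If $M$ recovers every $X\in\mathcal S^n_r$ on $\mathcal K$, then $M$ is injective on $H(n)$.*

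The cone $\mathcal S^{n,2}$ has blocks of the same size as (1), yet it behaves very differently. The following is our main lower bound.

**Theorem III.4.** *Let $\tau:=\lceil2\log_2n\rceil+2$, and let $M$ be an $m$-measurement with $\tau m<\binom n2$. Then there are a signal $x$ with all $|x_j|=1$ and a matrix $Y\in\mathcal S^{n,2}$ with unit diagonal such that $Y\ne xx^*$ and $M(Y)=M(xx^*)$.*

Since $\operatorname{tr}(Y)=\operatorname{tr}(xx^*)$, this signal is not recovered. On the other hand, a vanishing fraction of the $n^2$ possible outcomes does suffice.

**Theorem III.5.** *There are explicit measurements with $O(n^2/\log\log n)$ outcomes that are $1$-complete on $\mathcal S^{n,2}$.*

**Remark.** The measurements of Theorem III.5 are general linear measurements, not intensities. The proof of Theorem III.4 differentiates with respect to phases and does not apply to real signals.

All proofs are in Section V.

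## IV. Stability

We call $M$ *$r$-stable on $\mathcal K$* if there is a constant $C$ such that
$$\|Y-X\|_2\le C\|M(Y)-M(X)\|_2\qquad\text{for all }X\in\mathcal S^n_r,\ Y\in\mathcal K .$$
If both $X$ and $Y$ fit noisy data to within $\epsilon$, this gives $\|Y-X\|_2\le2C\epsilon$. As in [6], we do not estimate $C$.

**Theorem IV.1.** (Threshold for principal submatrices.)

1. *Every antidiagonal measurement of order $r$ is $r$-stable on $\mathcal S^{n,r+2}$.*
2. *An $m$-measurement that is $r$-stable on $\mathcal S^{n,r+1}$ has $m\ge\binom n2$.*

**Remark.** On $\mathcal S^n$, completeness implies stability [6, Lemma V.5]. Theorems III.5 and IV.1 show that this implication fails on $\mathcal S^{n,2}$ for large $n$. For $r\ge2$ we leave open how many outcomes exact recovery on $\mathcal S^{n,r+1}$ requires.

Blocks of size $r+1$ do allow stable recovery if they need not be principal.

**Proposition IV.2.** *If $M$ is $r$-complete on $\mathcal S^n$, then it is $r$-stable on $\mathcal K(\mathcal U)$ for some finite family $\mathcal U$ of $(r+1)$-dimensional subspaces. If $M$ is antidiagonal of order $r$, one can take $|\mathcal U|\le4\cdot3^{r+1}n^{r+3}$.*

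In particular, Kech's frame admits stable recovery with $O(n^4)$ second-order cone constraints.

## V. Technical Appendix

### A. Proof of Theorem III.1

We inspect the first nonzero antidiagonal, as in [4–6] and in the recovery algorithm of [15].

Suppose that $X\in\mathcal S^n_r$, $Y\in\mathcal K(\mathcal U_r)$ and $0\ne Z:=Y-X\in\operatorname{Ker}(M)$. Let $k$ be the first nonzero antidiagonal of $Z$, and put $R_b:=\operatorname{Span}(Xe_a:a<b)$. At most $r$ indices $b$ satisfy $Xe_b\notin R_b$. Hence there are $b<c$ with
$$b+c=k,\qquad Z_{bc}\ne0,\qquad Xe_b\in R_b .$$
On the index set $\{0,\dots,b,c\}$, the only nonzero entries of $Z$ are $Z_{bc}$ and $Z_{cb}$.

Let $\rho:=\dim R_b$. In a basis of $R_b$, the coordinates of $Xg_0(b,t)$ are $\rho$ linearly independent polynomials in $t$. Their Wronskian is a nonzero polynomial of degree at most $rn$. So for some $t\in\{0,\dots,rn\}$ the vectors $Xg_0,\dots,Xg_{\rho-1}$ span $R_b$. Fix this $t$.

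If $\rho<r$, the first space in (3) contains a vector $v$ with $Xv=0$, $v_b=1$ and $v_c=0$. Then $v^*Yv=v^*Zv=0$. Positivity of $Y$ on this space gives $0=e_c^*Yv=Z_{cb}$, a contradiction.

If $\rho=r$, then $R_b$ is the range of $X$. For each $\omega$, the second space in (3) therefore contains a vector $v$ with $Xv=0$, $v_b=1$ and $v_c=\omega$. Thus
$$0\le v^*Yv=2\operatorname{Re}(\omega Z_{bc})$$
for all three cube roots of unity. This again forces $Z_{bc}=0$.

For $r=1$, the vector $g_0$ is used only when $\rho=1$. Any $e_a$ with $a<b$ and $Xe_a\ne0$ can then take its place, which gives the constraints (1). ∎

### B. Proof of Theorem III.3

We adapt the Ramsey argument of Averkov [11], which builds on [10], to find a matrix of $\mathcal S^n_r$ in the interior of $\mathcal K$.

Choose $y_1,y_2,\ldots\in\mathbb C^n$ so that any $n^2+1$ of the matrices $y_iy_i^*$ are affinely independent. This is possible because each new vector need only avoid finitely many proper real algebraic sets. Choose $\xi_i=(y_iy_i^*,u_i)$ with $A_s(\xi_i)\ge0$ for all $s$, and let $R_s(i)$ be the range of $A_s(\xi_i)$.

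Colour each set $i_1<\dots<i_{r+1}$ by the array of numbers $\dim(R_s(i_1)+\dots+R_s(i_j))$, for $s\le N$ and $j\le r+1$. By the infinite Ramsey theorem we may pass to a monochromatic subsequence. The sum of any $j\le r+1$ of the spaces $R_s(i)$ then has a dimension $d_s(j)$ that depends only on $s$ and $j$.

Since $0=d_s(0)\le\dots\le d_s(r+1)\le r$, two consecutive terms agree. It follows that
$$R_s(i)\subseteq R_s(1)+\dots+R_s(r)\qquad\text{for all }i,s.$$
The right side is the range of $A_s(\xi)$, where $\xi:=\frac1r(\xi_1+\dots+\xi_r)$. Hence, for each $i$, we have $A_s(\xi+\epsilon(\xi-\xi_i))\ge0$ for all $s$ when $|\epsilon|$ is small.

Put $X:=\frac1r\sum_{i\le r}y_iy_i^*\in\mathcal S^n_r$. We have shown that $\mathcal K$ contains a segment centred at $X$ in each direction $X-y_iy_i^*$. These directions span $H(n)$, so $X$ is an interior point of $\mathcal K$.

If $0\ne Z\in\operatorname{Ker}(M)$, both $X\pm\epsilon Z$ are feasible for (2) when $\epsilon$ is small. One of them has trace at most $\operatorname{tr}(X)$, so $X$ is not recovered. ∎

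### C. Proof of Theorem III.4

For a signal with unimodular entries, every entry of $xx^*$ lies on the unit circle. We look for a kernel element that moves each entry it changes strictly into the disc. Tangential motions are plentiful by a dimension count. We convert them into radial motions by differentiating in the phases, and random signs make these motions point inward.

We use two classical results.

* **Edmonds' base packing theorem [16].** A finite family $\mathcal F$ of vectors contains $\tau$ disjoint bases of its span if and only if $|\mathcal F\setminus\mathcal T|\ge\tau(\operatorname{rk}\mathcal F-\operatorname{rk}\mathcal T)$ for every subfamily $\mathcal T$.
* **Stiemke's lemma.** If finitely many real vectors satisfy no linear relation with all coefficients positive, then some linear functional is nonnegative on all of them and positive on at least one.

The next lemma is a union bound in the style of Karger's matroid sampling [17].

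**Lemma V.1.** *Let $c_1,\dots,c_N\in\mathbb R^d$, $N\le n$, contain $\tau$ disjoint bases, where $2^\tau\ge4n^2$. Let $s_1,\dots,s_N$ be independent uniform signs. With probability at least $1-\frac2{3n}$, there is a relation $\sum_i\beta_ic_i=0$ with $s_i\beta_i>0$ for all $i$.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. If there is no such relation, the cone $\{f: s_if(c_i)\ge0\ \forall i\}$ is nonzero by Stiemke's lemma. It is pointed and polyhedral, so it has an extreme ray. The kernel of a functional on this ray is a hyperplane $H$ spanned by some of the $c_i$.

A given hyperplane $H$ arises in this way with probability at most $2^{1-w(H)}$, where $w(H)$ counts the $c_i$ outside $H$. Let $j\ge1$ be the least number of vectors that one of the $\tau$ bases has outside $H$. Then $w(H)\ge\tau j$.

The hyperplane is determined by that basis, the $j$ omitted vectors and $j-1$ further vectors $c_i$. Since $\tau d\le N\le n$, at most $\tau d^jN^{j-1}\le n^{2j-1}$ hyperplanes have a given $j$. The failure probability is therefore at most
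$$\sum_{j\ge1}n^{2j-1}2^{1-\tau j}\le\frac2n\sum_{j\ge1}4^{-j}=\frac2{3n}.\qquad ∎$$

*Proof of the theorem.* For a pair $I=\{j<l\}$ and $\theta\in\mathbb R^n$, put
$$E_I(z):=ze_je_l^*+\bar ze_le_j^*,\qquad \chi_I:=e^{i(\theta_j-\theta_l)},$$
$$u_I(\theta):=M(E_I(\chi_I)),\qquad w_I(\theta):=M(E_I(i\chi_I)).$$
Let $\eta_{pI}$ be $1$ for $p=j$, be $-1$ for $p=l$, and be $0$ otherwise. Then
$$\partial w_I/\partial\theta_p=-\eta_{pI}u_I. \tag{4}$$

Each subfamily of the $w_I$ attains its maximal rank on an open dense set of $\theta$, because its minors are analytic. Fix $\theta$ in the intersection of these finitely many sets.

**Step 1.** We choose the entries to be moved. Let $\mathcal F$ be a set of pairs that maximizes
$$|\mathcal F|-\tau\operatorname{rk}(w_I:I\in\mathcal F).$$
For the set of all pairs this quantity is at least $\binom n2-\tau m>0$, so $\mathcal F\ne\emptyset$. By maximality and Edmonds' theorem, $(w_I)_{I\in\mathcal F}$ contains $\tau$ disjoint bases of its span $W$.

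**Step 2.** We claim that for each $p$,
$$\sum_{I\in\mathcal F}\beta_Iw_I=0\quad\Longrightarrow\quad\sum_{I\in\mathcal F}\eta_{pI}\beta_Iu_I\in W. \tag{5}$$
The rank of $(w_I)_{I\in\mathcal F}$ is constant near $\theta$. Hence the relation extends to a relation $\sum_I\beta_I(\theta')w_I(\theta')=0$ with smooth coefficients for $\theta'$ near $\theta$. Differentiating it and using (4) gives
$$\sum_I\eta_{pI}\beta_Iu_I=\sum_I(\partial_p\beta_I)w_I\in W.$$

**Step 3.** We choose the signal. Let $\sigma_0,\dots,\sigma_{n-1}$ be independent uniform signs, and put $\sigma_I:=\sigma_j\sigma_l$.

Fix $p$, and let $\mathcal F_p$ be the set of pairs in $\mathcal F$ that contain $p$. Consider the images of the $w_I$, $I\in\mathcal F_p$, in
$$W/\operatorname{Span}(w_I:I\in\mathcal F\setminus\mathcal F_p).$$
They contain $\tau$ disjoint bases, because the part in $\mathcal F_p$ of each basis from Step 1 spans this quotient. The signs $\eta_{pI}\sigma_I$, $I\in\mathcal F_p$, are independent and uniform.

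Apply Lemma V.1 and lift the resulting relation to $W$. With probability at least $1-\frac2{3n}$ we obtain
$$\sum_{I\in\mathcal F}\beta^p_Iw_I=0,\qquad \sigma_I\eta_{pI}\beta^p_I>0\ \text{ for all }I\in\mathcal F_p .$$
By a union bound, some choice of $\sigma$ works for all $p$. Fix it, and set $x_j:=\sigma_je^{i\theta_j}$.

**Step 4.** Put $\alpha_I:=\sum_p\eta_{pI}\beta_I^p$. Then $\sigma_I\alpha_I>0$ for every $I\in\mathcal F$. By (5), there are reals $\gamma_I$ with $\sum_{I\in\mathcal F}(\alpha_Iu_I+\gamma_Iw_I)=0$. Thus
$$Z:=\sum_{I\in\mathcal F}E_I\big((\alpha_I+i\gamma_I)\chi_I\big)$$
is a nonzero element of $\operatorname{Ker}(M)$ with zero diagonal.

Let $Y:=xx^*-\epsilon Z$. For $I=\{j,l\}\in\mathcal F$ and small $\epsilon>0$,
$$|Y_{jl}|^2=1-2\epsilon\sigma_I\alpha_I+\epsilon^2(\alpha_I^2+\gamma_I^2)<1 .$$
The other off-diagonal entries have modulus $1$, and the diagonal entries equal $1$. Hence $Y\in\mathcal S^{n,2}$. ∎

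### D. Proof of Theorem III.5

We first find a small set of sums, depending on the signal, that determines a block of the matrix. The following lemma then removes the dependence on the signal. It applies the argument of the first nonzero antidiagonal in many directions at once.

**Lemma V.2.** *Let $f_1,\dots,f_T:\mathcal V\to\mathbb C^d$ be linear maps. There is an explicit linear map $\Phi:\mathcal V^{T^3}\to\mathbb C^{4T^3d}$ with the following property. If $z\neq0$ and $\Phi(z)=0$, then for every $t$ some component $z_g$ satisfies $z_g\ne0$ and $f_t(z_g)=0$.*

*Proof.* Index the components by $g\in\{1,\dots,T\}\times\{1,\dots,T^2\}$, and put $z_g=0$ for all other $g\in\mathbb Z^2$. With $p_t:=(t,t^2)$, define
$$\Phi(z)_h:=\sum_{t=1}^Tf_t(z_{h-p_t}),\qquad h\in\{1,\dots,2T\}\times\{1,\dots,2T^2\}.$$

Fix $t$. Among $p_1,\dots,p_T$, the functional $\ell(a,b):=2ta-b$ is maximized only at $p_t$. Choose $g$ that maximizes $\ell$ subject to $z_g\ne0$, and put $h:=g+p_t$. For $t'\ne t$ we have $\ell(h-p_{t'})>\ell(g)$, so $z_{h-p_{t'}}=0$. Hence $f_t(z_g)=\Phi(z)_h=0$. ∎

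*Proof of the theorem.* Let $\Omega$ be the set of fifth roots of unity.

**Step 1.** Let $x\in\mathbb C^n$, let $Y\in\mathcal S^{n,2}$ have the same diagonal as $xx^*$, and put $Z:=xx^*-Y$. Write
$$x_j=|x_j|\zeta_j,\qquad \zeta_j=\omega_je^{i\phi_j},\qquad \omega_j\in\Omega,\quad|\phi_j|\le\pi/5 .$$
Since $|Y_{jl}|\le|x_j||x_l|$, we have $\operatorname{Re}(\bar\zeta_j\zeta_lZ_{jl})\ge0$, with equality only if $Z_{jl}=0$.

We claim that $Z$ vanishes on a rectangle $P\times Q$ as soon as
$$\sum_{l\in Q}\omega_lZ_{jl}=0\ \ (j\in P),\qquad\sum_{j\in P}\bar\omega_jZ_{jl}=0\ \ (l\in Q). \tag{6}$$
Indeed, multiply the identity
$$2\cos(\phi_j+\phi_l)\,\bar\zeta_j\zeta_l=\bar\omega_j\omega_l\big(e^{-2i\phi_j}+e^{2i\phi_l}\big)$$
by $Z_{jl}$ and sum over $P\times Q$. The right side sums to zero by (6). All the cosines are positive, so taking real parts proves the claim.

**Step 2.** Fix an integer $s\ge1$, and put $L:=5^{3s}$ and $L':=5^{3sL}$. A *block* is an $s\times s$ array. A *strip* is a vertical stack of $L$ blocks. A *tile* is a horizontal row of $L'$ strips. On a tile we measure the following.

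* For $\omega\in\Omega^s$, let $f_\omega$ map a block to its $s$ row sums, with weight $\omega_l$ on column $l$. Apply Lemma V.2 to these maps, and measure the resulting $\Phi$ on each strip.
* For $\omega\in\Omega^{sL}$, let $f'_\omega$ map a strip to the $sL$ column sums of its $L$ blocks, with weight $\bar\omega_j$ on row $j$. Apply Lemma V.2 to these maps, and measure the resulting $\Phi'$ on the tile.

Each part costs $4/s$ complex outcomes per entry, so the total is $16/s$ real outcomes per entry. Neither part depends on $x$.

Suppose these outcomes vanish on a nonzero tile of the matrix $Z$ from Step 1. All strips of the tile use the same rows. By the second part, some nonzero strip therefore satisfies the column equations of (6) in every one of its blocks.

All blocks of this strip use the same columns. By the first part, some nonzero block of the strip also satisfies the row equations of (6). This contradicts Step 1. Hence $Z$ vanishes on every tile on which the outcomes vanish.

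**Step 3.** Put $w:=sL'$. Split the indices into consecutive intervals of length $w$ and a shorter remainder. Since $L$ divides $L'$, each $w\times w$ square above the diagonal splits into tiles, which we measure as in Step 2.

Measure directly the diagonal squares and the rows and columns of the remainder. This takes at most $3wn$ real outcomes and includes the diagonal. By Step 2, the resulting measurement is $1$-complete on $\mathcal S^{n,2}$. It has at most
$$8n^2/s+3wn$$
outcomes. For large $n$, take $s:=\lfloor\frac14\log_5\log_5n\rfloor$. Then $L\le(\log_5n)^{3/4}$ and $w=n^{o(1)}$, which gives the bound. ∎

### E. Proof of Theorem IV.1 and Proposition IV.2

*Proof of Theorem IV.1, part 1.* Suppose that stability fails. Then there are $X_\nu\in\mathcal S_r^n$ and $Y_\nu\in\mathcal S^{n,r+2}$ such that $Z_\nu:=Y_\nu-X_\nu$ has norm $1$ and $M(Z_\nu)\to0$. Choose subspaces $V_\nu\subseteq\operatorname{Ker}(X_\nu)$ of dimension $n-r$. After passing to a subsequence, $Z_\nu\to Z\in\operatorname{Ker}(M)\setminus\{0\}$ and $V_\nu\to V$.

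Let $k$ be the first nonzero antidiagonal of $Z$. Let $A$ be a set of $r+1$ indices $a<k/2$ with $Z_{a,k-a}\ne0$. Then $Z$ vanishes on $A\times A$. It is also injective on $\mathbb C^A$: if $a$ is the largest index in the support of $v\in\mathbb C^A$, then $(Zv)_{k-a}=Z_{k-a,a}v_a\ne0$.

Put $N:=V\cap\mathbb C^A$. Let $v\in N\setminus\{0\}$ have minimal support, normalized so that $v_a=1$ for some $a$. By minimality, the $e_j$ with $j\in\operatorname{supp}(v)\setminus\{a\}$ are independent modulo $V$. Extend this index set to a set $B$ with $|B|=r$ and $V\oplus\mathbb C^B=\mathbb C^n$.

Let $\Pi$ and, for large $\nu$, $\Pi_\nu$ be the projections along $\mathbb C^B$ onto $V$ and $V_\nu$. Then $\Pi_\nu\to\Pi$ and $\Pi e_a=v$.

For every $l$, the vectors $\Pi_\nu e_a$ and $\Pi_\nu e_l$ lie in $\operatorname{Ker}(X_\nu)$ and are supported in $B\cup\{a,l\}$. So $Z_\nu$ is positive semidefinite on their span. In the limit, $Z$ is positive semidefinite on $\operatorname{Span}(v,\Pi e_l)$. As $v^*Zv=0$, this gives $(\Pi e_l)^*Zv=0$.

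Thus $Zv$ is orthogonal to $V$, as well as to $\mathbb C^A$. Vectors of minimal support span $N$, so $Z$ maps $N$ injectively into $(V+\mathbb C^A)^\perp$. That space has dimension $\dim N-1$, a contradiction. ∎

*Proof of part 2.* If $m<\binom n2$, then $\operatorname{Ker}(M)$ contains a nonzero purely imaginary matrix $Z$. Let $X=GG^t$, where $G$ is a real $n\times r$ matrix with no vanishing $r\times r$ minor.

Each $(r+1)\times(r+1)$ principal submatrix of $X$ has a simple eigenvalue $0$ with a real eigenvector. The quadratic form of $Z$ vanishes on real vectors. Hence the corresponding eigenvalue of the submatrix of $X+\epsilon Z$ is $O(\epsilon^2)$, while the others stay positive.

So for a suitable constant $c$ and small $\epsilon>0$, we have $Y:=X+\epsilon Z+c\epsilon^2\mathbb 1\in\mathcal S^{n,r+1}$. Now $\|Y-X\|_2\ge\epsilon\|Z\|_2$, whereas $\|M(Y-X)\|_2=O(\epsilon^2)$. ∎

*Proof of Proposition IV.2.* Suppose that every nonzero $Z\in\operatorname{Ker}(M)$ is negative definite on some member of a family $\mathcal U$ of $(r+1)$-dimensional subspaces. The matrices that are negative definite on no member form a closed cone $\Gamma$ with $\Gamma\cap\operatorname{Ker}(M)=\{0\}$. By compactness, $\|Z\|_2\le C\|M(Z)\|_2$ on $\Gamma$.

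For $X\in\mathcal S^n_r$, each $U\in\mathcal U$ meets $\operatorname{Ker}(X)$ nontrivially. Hence $Y-X\in\Gamma$ for all $Y\in\mathcal K(\mathcal U)$, and $M$ is $r$-stable on $\mathcal K(\mathcal U)$. It remains to find $\mathcal U$.

If $M$ is $r$-complete on $\mathcal S^n$, every nonzero kernel element has at least $r+1$ negative eigenvalues [4], [6, Proposition II.2]. Negative definiteness on a subspace is an open condition, so finitely many subspaces serve the whole unit sphere of $\operatorname{Ker}(M)$.

Now let $M$ be antidiagonal of order $r$. Let $\mathcal U_0$ consist of the spaces
$$\operatorname{Span}(e_a+\omega_ae_{k-a}:a\in A),\qquad|A|=r+1,\quad 0\le a<k-a<n,\quad\omega_a^3=1 .$$
There are at most $2n(3n)^{r+1}$ of them.

For $Z\in\operatorname{Ker}(M)$, let $Z^{(k)}$ be its part on the $k$-th antidiagonal. In the displayed basis, the form of $Z^{(k)}$ is diagonal with entries $2\operatorname{Re}(\omega_aZ_{a,k-a})$. So a nonzero $Z^{(k)}$ is negative definite on some member of $\mathcal U_0$. For each $k$, the $Z^{(k)}$ form a linear space. By compactness, there is therefore a $\delta\in(0,1)$ such that the same conclusion holds for every Hermitian matrix within distance $\delta\|Z^{(k)}\|_2$ of a nonzero $Z^{(k)}$.

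Put $R:=(2n/\delta)^2$ and $D:=\operatorname{diag}(1,R,\dots,R^{n-1})$, so that $D^\ell ZD^\ell=\sum_kR^{k\ell}Z^{(k)}$. For $Z\ne0$, the function
$$\ell\mapsto\max_k\big(k\ell+\log_R\|Z^{(k)}\|_2\big)$$
has fewer than $2n$ corners. Hence some $\ell\in\{1,\dots,2n\}$ has distance at least $1/2$ from all of them.

The slopes are distinct integers. For this $\ell$, one term of $\sum_kR^{k\ell}Z^{(k)}$ therefore exceeds every other in norm by a factor of at least $R^{1/2}=2n/\delta$. It follows that $D^\ell ZD^\ell$ is negative definite on some $U\in\mathcal U_0$, so $Z$ is negative definite on $D^\ell U$. The family $\mathcal U:=\{D^\ell U:U\in\mathcal U_0,\ 1\le\ell\le2n\}$ has the required size. ∎
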